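# THE EXACT PARAMETER RANGE OF THE RELAXED HYBRID-EXTRAGRADIENT METHOD FOR CONSTRAINED CONVEX MINIMIZATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Ceng and Chou [*Taiwanese J. Math.*, 17(3) (2013), 911-936] gave sufficient conditions for the strong convergence of a hybrid method built from three steps: an extragradient step for a smooth convex minimization problem, a forward-backward step for a variational inclusion, and a relaxed strict pseudocontraction. We determine all compact sets of parameters on which this method converges to the nearest common solution of every consistent problem. The answer is a harmonic-sum condition involving one number per step. The number attached to the extragradient step is its best Fejér constant, which we find in closed form. For each constant choice of parameters outside this range, we construct a problem in dimension at most four, with a unique solution, on which the method either breaks down or stays away from the solution. The construction needs no regularity of the first step. After one dummy variable is added, it shows that the same condition is necessary for each individual strongly quasi-nonexpansive first step defined on the whole space.

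2020 *Mathematics Subject Classification*: 47H05, 47H09, 47J25, 65K05.

*Key words and phrases*: Hybrid method, Extragradient method, Strict pseudocontraction, Variational inclusion, Sharp parameter range, Counterexample.

## 1. INTRODUCTION

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ denotes the metric projection onto it. We consider the problem

$$\text{minimize }\{f(x):x\in C\},\tag{1.1}$$

where $f$ is Fréchet differentiable near $C$ and convex on $C$, and $\nabla f$ is $L$-Lipschitz on $C$ with $L>0$. Its solution set is written $\Omega$. The extragradient step of Korpelevich [10] for (1.1) is

$$E_\lambda x=P_C\big(x-\lambda\nabla f(P_C(x-\lambda\nabla f(x)))\big).$$

For $\alpha>0$, a mapping $\Phi:C\to H$ is $\alpha$-inverse strongly monotone if $\langle\Phi u-\Phi v,u-v\rangle\ge\alpha\|\Phi u-\Phi v\|^2$ on $C$. Given also a maximal monotone $M$ with $D(M)=C$, we write $J_{M,\mu}=(I+\mu M)^{-1}$ and let $\mathrm{VI}(C,\Phi,M)$ be the set of solutions of $0\in\Phi u+Mu$. For $0\le\kappa<1$, a mapping $S:C\to C$ is a $\kappa$-strict pseudocontraction if

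$$\|Su-Sv\|^2\le\|u-v\|^2+\kappa\|(I-S)u-(I-S)v\|^2,\quad\forall u,v\in C.$$

Its fixed points form the set $F(S)$.

Hybrid methods go back to Haugazeau; see [2, 13]. They start from $x_0\in C$, compute a trial point $z_n$ from $x_n$, and put

$$\begin{cases}C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{1.2}$$

In 2006, Nadezhkina and Takahashi [12] obtained $z_n$ from an extragradient step followed by a nonexpansive mapping. In 2011, Xu [16] used a gradient-projection step for (1.1). In 2013, Ceng and Chou [5] took

$$\begin{cases}\hat t_n=J_{M,\mu_n}(I-\mu_n\Phi)E_{\lambda_n}x_n,\\ z_n=(1-\alpha_n-\hat\alpha_n)x_n+\alpha_n\hat t_n+\hat\alpha_nS\hat t_n,\end{cases}\tag{1.3}$$

and proved the following.

**Theorem 1.1.** (see [5, Theorem 3.1]). *Suppose that $F=\Omega\cap\mathrm{VI}(C,\Phi,M)\cap F(S)$ is nonempty and that $\alpha_n+\hat\alpha_n\le1$. If $\lambda_n$, $\mu_n$, $\alpha_n$ and $\hat\alpha_n$ stay in compact subsets of $(0,1/L)$, $(0,2\alpha]$, $(\kappa,1]$ and $(0,1]$, respectively, then the sequence given by (1.2) and (1.3) converges strongly to $P_Fx_0$.*

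Under these hypotheses none of the three steps increases the distance to a solution. It has since been understood that one step of a composition may do so if the others compensate. Bartz, Dao and Phan [1] and Giselsson and Moursi [7] proved composition rules for such mappings, and Giselsson [6] obtained relaxed forward-backward convergence for all step sizes below $4\alpha$. Cegielski [4] extended the composition rule to demicontractions and showed that its constant for two strict pseudocontractions is optimal; for averaged mappings see Huang, Ryu and Yin [9]. Together with the weak-to-strong convergence principle of Bauschke and Combettes [2], these rules give sufficient conditions wider than those of Theorem 1.1.

They do not give the exact range, for two reasons. First, they require the best constant $\nu_1$ in

$$\|E_\lambda x-p\|^2\le\|x-p\|^2-\nu_1\|x-E_\lambda x\|^2,\quad\forall x\in C,\ p\in\Omega.\tag{1.4}$$

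The classical estimate [5, (3.1)] yields $(1-\lambda L)/(1+\lambda L)$, which turns out to be far from optimal; related inequalities without constraints are studied in [8]. Second, optimality of an operator constant does not imply failure of the algorithm. It produces a point whose cut $C_n$ would miss a solution. But the iterates need not visit that point, and (1.2) does not retain $C_n$ at later iterations.

In this paper we settle both matters, for any finite number of steps. Fix $L$ and a list of *stages*, numbered $2,\dots,m$, each of one of the following two kinds.

- An *inclusion stage* has a fixed constant $\alpha>0$, data $(\Phi,M)$ as above, and a parameter $\mu>0$. Its mapping and its number are
$$T=J_{M,\mu}(I-\mu\Phi),\qquad\nu=1-\frac{\mu}{2\alpha}.$$
- A *fixed point stage* has a fixed constant $\kappa\in[0,1)$, a $\kappa$-strict pseudocontraction $S:C\to C$ as its datum, and a parameter $\beta\in(0,1]$. Its mapping and its number are
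$$T=(1-\beta)I+\beta S,\qquad\nu=\frac{1-\kappa}{\beta}-1.$$

A *parameter vector* consists of $\lambda>0$, the parameters of the stages, and $\theta\in(0,1]$. Given a sequence of parameter vectors, we combine (1.2) with

$$z_n=(1-\theta_n)x_n+\theta_nT_{m,n}\cdots T_{2,n}E_{\lambda_n}x_n,\tag{1.5}$$

where $T_{i,n}$ is the mapping of stage $i$ at iteration $n$. We write $F$ for the set of points of $\Omega$ that solve the problems of all the stages. Scheme (1.3) is the case $m=3$, $\theta_n=\alpha_n+\hat\alpha_n$, $\beta_n=\hat\alpha_n/\theta_n$.

For $0<h<1$ put

$$\phi(h)=1-\frac{h^3}{2\big(k+\sqrt{k^2-h^5}\,\big)},\qquad k=1+(1-h)^2.\tag{1.6}$$

Let $\mathcal R$ be the set of parameter vectors for which $\lambda L<1$ and the numbers $\nu_1=\phi(\lambda L),\nu_2,\dots,\nu_m$ satisfy the following condition.

**(H)** *At most one of $\nu_2,\dots,\nu_m$ is nonpositive, and if one is negative, then*
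$$1+(1-\theta)\sum_{i=1}^m\frac1{\nu_i}\le0.$$

Our main result, Corollary 4.1, concerns an arbitrary compact set $\mathcal K$ of parameter vectors. It states that the method converges to $P_Fx_0$ for all data with $F\neq\emptyset$, all starting points and all parameter sequences in $\mathcal K$ if and only if $\mathcal K\subset\mathcal R$. We do not classify individual nonconstant sequences that leave every compact subset of $\mathcal R$.

The principal work is the construction of the counterexamples. It applies to any first step in place of $E_\lambda$, and so gives a converse of the principle of [2] for schemes of the form (1.5) with constant parameters (Theorem 5.3). For (1.3) with suitably chosen constant parameters, we find that $\mu_n$ can take any value below $3\alpha$ and no other, and that the term $\alpha_n\hat t_n$ can be removed exactly when $\kappa<1/3$.

## 2. PRELIMINARIES

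We use the following standard facts; see [3]. A point $y\in C$ equals $P_Cx$ exactly when

$$\langle x-y,v-y\rangle\le0,\quad\forall v\in C,\tag{2.1}$$

and $P_C$ is firmly nonexpansive. The firmly nonexpansive mappings on $H$ are precisely the resolvents of maximal monotone mappings. If $M_0$ is maximal monotone with $D(M_0)=H$ and $N_C$ is the normal cone mapping, then $M_0+N_C$ is maximal monotone. If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex and $I-T$ is demiclosed at $0$; that is, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $u\in F(T)$.

Whatever the points $z_n$ are, the relation $x_{n+1}\in Q_n$ in (1.2) gives

$$\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\|x_{n+1}-x_n\|^2.\tag{2.2}$$

For $\nu\in\mathbf R$ define the quadratic form

$$q_\nu(u,v)=\|u\|^2-\|v\|^2-\nu\|u-v\|^2=2\langle u,u-v\rangle-(1+\nu)\|u-v\|^2.$$

We say that $T:X\to H$ has *index* $\nu$ if $q_\nu(u-u',Tu-Tu')\ge0$ for all $u,u'\in X$. Thus index $1$ means firmly nonexpansive, index $0$ means nonexpansive, and index $-\kappa$ means $\kappa$-strictly pseudocontractive. A mapping of index $\nu>-1$ is Lipschitz, and $T$ has index $1$ exactly when $I-T$ does. For $\beta>0$,

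$$q_{\nu'}\big(u,u-\beta(u-v)\big)=\beta\,q_\nu(u,v),\qquad\text{where }1+\nu'=\frac{1+\nu}{\beta}.\tag{2.3}$$

The three lemmas below are essentially known. We include short proofs of the forms that we need.

**Lemma 2.1.** *The mapping $T$ of a stage has index $\nu$, the number of that stage. The solution set of the stage equals $F(T)$ and is closed and convex. If $T_n$ correspond to parameters bounded away from zero, $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-T_nu_n\to0$, then $u$ is a solution.*

*Proof.* For a fixed point stage the index is given by (2.3). For an inclusion stage put $a=u-u'$, $a'=Tu-Tu'$, $d=a-a'$ and $b=\Phi u-\Phi u'$. Monotonicity of $M$ gives

$$\langle d,a'\rangle\ge\mu\langle b,a'\rangle\ge\mu\alpha\|b\|^2-\mu\langle b,d\rangle\ge-\frac{\mu}{4\alpha}\|d\|^2.$$

Since $\|a\|^2-\|a'\|^2=\|d\|^2+2\langle d,a'\rangle$, the index is as stated. In both cases $F(T)$ is the solution set for every value of the parameter, and $T$ is nonexpansive for small values.

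It remains to see that $\|u-Tu\|$ is nondecreasing in the parameter, for then demiclosedness can be applied with one fixed small parameter. This is clear for a fixed point stage. For an inclusion stage, let $r,r'$ be the values of $u-Tu$ for $\mu\le\mu'$. Monotonicity of $M$ gives $\langle r/\mu-r'/\mu',r-r'\rangle\le0$. Hence $(\|r\|-\|r'\|)(\|r\|/\mu-\|r'\|/\mu')\le0$, and so $\|r\|\le\|r'\|$. ∎

**Lemma 2.2.** *Let $\Pi$ be the orthogonal projection onto the closed span of $C-C$. Then $\Pi\nabla f$ is $\frac1L$-inverse strongly monotone on $C$. Replacing $\nabla f$ by $\Pi\nabla f$ changes neither the two projections in $E_\lambda$ nor the optimality condition for (1.1).*

*Proof.* Pérez-Aros and Vilches [14] proved that the $L$-Lipschitz gradient of a convex function on an open convex subset of a Hilbert space is $\frac1L$-inverse strongly monotone there. Let $D\subset C$ be a polytope containing $u$ and $v$, and let $Y=\operatorname{span}(D-D)$. Applying their theorem on the relative interior of $D$, and using continuity, we get

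$$L\langle\nabla f(u)-\nabla f(v),u-v\rangle\ge\|P_Y(\nabla f(u)-\nabla f(v))\|^2.$$

Now take the supremum over $D$. The last assertion holds because $(I-\Pi)\nabla f$ is orthogonal to $C-C$. ∎

The next lemma is an extension theorem of Kirszbraun type, proved by the method of Minty [11].

**Lemma 2.3.** *Let $X\subset H$ be finite and nonempty, and let $T:X\to H$ have index $\nu\in(-1,1]$. Then $T$ extends to a mapping of index $\nu$ from $H$ into $\operatorname{conv}T(X)$. If the defining inequalities are strict for distinct points of $X$, the extension can be chosen so that $I-T$ is strongly monotone.*

*Proof.* Write $X=\{u_k\}$ and $v_k=Tu_k$, and let $u\in H$. For a probability vector $(w_k)$ put $\bar u=\sum w_ku_k$ and $\bar v=\sum w_kv_k$. Then

$$\sum_kw_kq_\nu(u-u_k,\bar v-v_k)=(1-\nu)\|u-\bar u\|^2+\frac12\sum_{k,l}w_kw_lq_\nu(u_k-u_l,v_k-v_l)\ge0.$$

Since $q_\nu$ is concave in its second argument, the minimax theorem gives $v\in\operatorname{conv}T(X)$ with $q_\nu(u-u_k,v-v_k)\ge0$ for all $k$. So $T$ extends to one more point. Repeat this along a countable dense subset of $Y=\operatorname{span}(X\cup T(X))$, extend to $Y$ by continuity, and pass to $TP_Y$. The last operation preserves the index because $\nu\le1$.

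In the strict case, $T/(1-\varepsilon)$ has index $\nu$ on $X$ for small $\varepsilon>0$. Extend it to $T'$ as above. Then $(1-\varepsilon)T'$ extends $T$ and takes values in $\operatorname{conv}T(X)$. It has index $\nu$, being a convex combination of $T'$ and the zero mapping. Finally, $I-(1-\varepsilon)T'=\varepsilon I+(1-\varepsilon)(I-T')$ is strongly monotone. ∎

## 3. STRONG CONVERGENCE THEOREM

We first find the best constant in (1.4), and then prove convergence on $\mathcal R$.

**Proposition 3.1.** *Let $h=\lambda L\in(0,1)$. Then (1.4) holds with $\nu_1=\phi(h)$, and $1-h/2<\phi(h)<1$. For a suitable problem in $\mathbf R^2$, equality holds at a point with $x\neq E_\lambda x$.*

*Proof.* Put

$$\rho=\max_{0\le s\le1}\frac{h^3s(1-s)}{(2+h^2s)^2-4h}>0.\tag{3.1}$$

**Step 1.** We show that $\phi(h)=1-2\rho$ and $4\rho<h$.

The polynomial

$$\rho\big[(2+h^2s)^2-4h\big]-h^3s(1-s)=h^3(1+\rho h)s^2+h^2(4\rho-h)s+4\rho(1-h)$$

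is nonnegative on $[0,1]$ and vanishes at an interior point. That point is a positive double root. Therefore $4\rho<h$ and the discriminant vanishes, which reads $16h^2\rho^2-8k\rho+h^3=0$. The roots of this equation have product $h/16$, so the larger one exceeds $h/4$. Hence $\rho$ is the smaller root, and this gives (1.6).

**Step 2.** We prove (1.4).

By Lemma 2.2, $A=\lambda\Pi\nabla f$ is $\frac1h$-inverse strongly monotone. Put

$$y=P_C(x-Ax),\qquad t=P_C(x-Ay)=E_\lambda x,$$
$$r=x-y,\qquad w=t-y,\qquad b=Ay-Ap,\qquad c=Ax-Ay,$$

and $\Delta=\langle x-t,t-p\rangle$. Since $\|x-p\|^2-\|t-p\|^2=\|x-t\|^2+2\Delta$, we must show that $\Delta\ge-\rho\|x-t\|^2$.

By (2.1), $\Delta\ge\langle Ay,t-p\rangle$. As $\langle Ap,t-p\rangle\ge0$, it follows that

$$\Delta\ge\langle b,y-p\rangle+\langle b,w\rangle\ge\frac{\|b\|^2}h-\|b\|\|w\|.\tag{3.2}$$

Also $\langle Ap,y-p\rangle\ge0$, and (2.1) gives $\langle Ax,w\rangle\ge\langle r,w\rangle$. Hence

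$$\Delta\ge\langle Ay,y-p\rangle+\langle Ay,w\rangle\ge\frac{\|b\|^2}h-\langle c-r,w\rangle.\tag{3.3}$$

We may suppose that $\Delta<0$. Then $w\ne0$, and we define $\gamma,\eta,s$ by

$$\langle c,w\rangle=\gamma\|w\|^2,\qquad\langle c-r,w\rangle=\eta\|w\|^2,\qquad hs=\min\{\eta,\|b\|/\|w\|\}.$$

By (3.2) and (3.3), $s>0$ and

$$\Delta\ge-hs(1-s)\|w\|^2.\tag{3.4}$$

In particular $s<1$. Firm nonexpansiveness of $P_C$ gives $\gamma\ge1$. Inverse strong monotonicity gives $\|2c/h-r\|\le\|r\|$, and taking the inner product with $w$ we obtain $\|r\|\ge((2/h-1)\gamma+\eta)\|w\|$. Since $x-t=r-w$,

$$\frac{\|x-t\|^2}{\|w\|^2}\ge\Big(\Big(\frac2h-1\Big)\gamma+\eta\Big)^2-2(\gamma-\eta)+1.$$

The right side increases with $\gamma\ge1$ and with $\eta\ge hs$. Its value at $\gamma=1$, $\eta=hs$ is $h^{-2}[(2+h^2s)^2-4h]$. Together with (3.4) and (3.1), this proves the claim.

**Step 3.** We exhibit equality.

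Let $s$ attain the maximum in (3.1), and put

$$g=\sqrt{1-h+h^2s},\qquad D=\{v\in\mathbf R^2:v_2\le g(v_1+s)\},\qquad V=\mathbf R\times\{0\}.$$

The function $f_0(v)=\frac h2(\|v\|^2-\operatorname{dist}(v,D)^2)$ has gradient $hP_D$. So it is convex, its gradient is $h$-Lipschitz, and it attains its minimum value $0$ at $0\in D$. Define

$$E_0v=P_V\big(v-\nabla f_0(P_V(v-\nabla f_0(v)))\big),\qquad\bar x=(1-s-hs,\ 2g/h).\tag{3.5}$$

The point $y=(-s,0)$ lies on the boundary of $D$, and

$$\bar x-y=\frac1h(1,g)+\frac gh(-g,1).$$

Here $(1,g)$ is tangent to that boundary and $(-g,1)$ is an outer normal. Therefore $\nabla f_0(\bar x)=(1-hs,g)$ and $\nabla f_0(y)=(-hs,0)$. It follows that $P_V(\bar x-\nabla f_0(\bar x))=y$ and $t:=E_0\bar x=(1-s,0)$. Moreover,

$$\langle\bar x-t,t\rangle=-hs(1-s),\qquad\|\bar x-t\|^2=h^{-2}[(2+h^2s)^2-4h].$$

Thus

$$\|\bar x\|^2-\|E_0\bar x\|^2=\phi(h)\|\bar x-E_0\bar x\|^2>0.\tag{3.6}$$

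Finally take $C=\{v:v_2\ge0\}$ and $f(v)=\lambda^{-1}(f_0(v)+2gv_2/h)$. Then $0\in\Omega$, $\bar x\in C$ and $E_\lambda\bar x=E_0\bar x$. ∎

Once this constant is known, convergence follows from the composition argument of [1, 4, 7] and the usual analysis of (1.2) in [2, 13].

**Theorem 3.1.** *Suppose that $F\ne\emptyset$ and that the parameter vectors lie in a compact subset $\mathcal K$ of $\mathcal R$. Then (1.2) and (1.5) define $x_n$ for all $n$. The sequences $x_n$, $y_n=P_C(x_n-\lambda_n\nabla f(x_n))$ and $z_n$ converge strongly to $P_Fx_0$.*

*Proof.* For a parameter vector in $\mathcal R$ and $d=(d_1,\dots,d_m)\in H^m$, put

$$d_0=-\sum_{i=1}^md_i,\qquad\nu_0=1-\theta,\qquad G(d)=\sum_{i=0}^m\nu_i\|d_i\|^2.$$

**Step 1.** We show that there is $\varepsilon>0$ such that, throughout $\mathcal K$,

$$G(d)\ge0,\qquad G(d)+\|d_0\|^2\ge\varepsilon\sum_{i=1}^m\|d_i\|^2.\tag{3.7}$$

Expanding in an orthonormal basis, we may take the $d_i$ real. By compactness, it suffices to show for each parameter vector that $G\ge0$ and that $G(d)=d_0=0$ forces $d=0$.

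If no $\nu_i$ is negative, this holds because at most one of $\nu_1,\dots,\nu_m$ vanishes. Suppose that $\nu_j<0$. Then (H) says that $\nu_0>0$ and $\sum_{i\ne j}1/\nu_i\le1/|\nu_j|$, where the sum includes $i=0$. Since $d_j=-\sum_{i\neq j}d_i$, the Cauchy-Schwarz inequality gives

$$|\nu_j|d_j^2\le|\nu_j|\Big(\sum_{i\ne j}\frac1{\nu_i}\Big)\sum_{i\ne j}\nu_id_i^2\le\sum_{i\ne j}\nu_id_i^2.$$

So $G\ge0$. If $d_0=0$, the term $1/\nu_0$ can be omitted, and then $G(d)>0$ unless $d=0$.

**Step 2.** We show that $F\subset C_n\cap Q_n$ for all $n$.

Let $u_n^0=x_n$, $u_n^1=E_{\lambda_n}x_n$ and $u_n^i=T_{i,n}u_n^{i-1}$ for $i\geq2$. Let $G_n$ be the value of $G$ for the $n$th parameter vector and $d_i=u_n^{i-1}-u_n^i$. For $p\in F$, Proposition 3.1 and Lemma 2.1 give

$$\begin{aligned}\|z_n-p\|^2&=(1-\theta_n)\|x_n-p\|^2+\theta_n\|u_n^m-p\|^2-\theta_n(1-\theta_n)\|x_n-u_n^m\|^2\\&\le\|x_n-p\|^2-\theta_nG_n.\end{aligned}\tag{3.8}$$

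Hence $F\subset C_n$. We have $Q_0=C$. If $F\subset C_n\cap Q_n$, then $x_{n+1}$ exists and (2.1) gives $F\subset Q_{n+1}$. The claim follows by induction.

**Step 3.** We show that $z_n-x_n$, $y_n-x_n$ and all $u_n^i-x_n$ tend to $0$.

Let $p=P_Fx_0$. By Step 2, $\|x_n-x_0\|\le\|p-x_0\|$. So (2.2) gives $x_{n+1}-x_n\to0$, and $x_{n+1}\in C_n$ gives $z_n-x_n\to0$. Since $\inf\theta_n>0$, we get $u_n^m-x_n\to0$ and, from (3.8), $G_n\to0$. By (3.7), $u_n^{i-1}-u_n^i\to0$ for every $i$. Finally $\|u_n^1-y_n\|\le\lambda_nL\|x_n-y_n\|$, so $(1-\lambda_nL)\|x_n-y_n\|\le\|x_n-u_n^1\|\to0$, and $\sup\lambda_nL<1$.

**Step 4.** We show that $x_n\to p$.

Apply Lemma 2.1 to each stage, and also to the inclusion with data $(\Pi\nabla f,N_C)$. By Step 3, every weak cluster point $u$ of $\{x_n\}$ lies in $F$. As $\|u-x_0\|\le\|p-x_0\|$, we have $u=p$. Hence $x_n-x_0\rightharpoonup p-x_0$ and $\|x_n-x_0\|\le\|p-x_0\|$, which implies $x_n\to p$. By Step 3, $y_n$ and $z_n$ have the same limit. ∎

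## 4. NONCONVERGENCE THEOREMS

In this section the parameters are constant. We say that the method *fails* if $F=\{0\}$ and either some $C_n\cap Q_n$ is empty or $\liminf\|x_n\|>0$. By (2.2), when $F=\{0\}$ the method fails as soon as one iterate satisfies $\|x_n-x_0\|>\|x_0\|$.

We work with a general first step. Let $H_0$ be a real Hilbert space, let $E_0:H_0\to H_0$ be any mapping with $E_00=0$, and let $\bar x\in H_0$ satisfy

$$E_0\bar x\ne\bar x,\qquad\nu_1:=\frac{\|\bar x\|^2-\|E_0\bar x\|^2}{\|\bar x-E_0\bar x\|^2}>0.\tag{4.1}$$

On $H=H_0\times\mathbf R$ define $E(v,\omega)=(E_0v,\omega)$.

We know the values of $E$ on the line $\{\bar x\}\times\mathbf R$ and almost nowhere else. The idea is to start very far away, so that a negligible tilt of a cut moves the next iterate sideways by a prescribed amount. This keeps the last iterates on that line. Two of our ingredients come from work on optimal composition constants: a remote common fixed point [4, Theorem 3.6] and multiplication by complex numbers [9].

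**Proposition 4.1.** *Assume (4.1) and let $0<\theta<1$. Let $\nu_2,\dots,\nu_m$ be nonzero numbers of which exactly one, $\nu_j$, is negative, and suppose that*

$$1+(1-\theta)\sum_{i=1}^m\frac1{\nu_i}>0.\tag{4.2}$$

*Then there are points $x_0,\dots,x_{N+1}$ and $u_n^i$ $(0\le n\le N,\ 1\le i\le m)$ in $H$ with the following properties.*

(a) *$u_n^1=Ex_n$.*

(b) *For $i\ge2$ and $n\ne n'$,*
$$q_{\nu_i}(u_n^{i-1},u_n^i)>0,\qquad q_{\nu_i}(u_n^{i-1}-u_{n'}^{i-1},\,u_n^i-u_{n'}^i)\ge0,$$
*and the second inequality is strict when $i=j$.*

(c) *The recursion (1.2) holds for $n\le N$ with $C=H$ and $z_n=(1-\theta)x_n+\theta u_n^m$.*

(d) *$\|x_{N+1}-x_0\|>\|x_0\|$.*

*Proof.* We shall choose three large numbers $K$, $R$ and $n_0$, in this order.

**Step 1.** We fix constants and coordinates.

Put $s_1=1/\nu_1$. By (4.2), we can choose $s_i\in(0,1/\nu_i)$ for $i\ne1,j$ and $c\in(1,\frac1{1-\theta})$ so that the numbers

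$$b=\sum_{i\ne1,j}s_i,\qquad\sigma=c+s_1,\qquad\tau=\sigma+b$$

satisfy $|\nu_j|\tau>1$. Note that

$$\eta:=\frac{\tau^2}{1+\tau}-b>\tau-1-b=\sigma-1>0.$$

The assertions are invariant under dilation, so we may assume $\|\bar x-E_0\bar x\|=s_1$. Identify the orthonormal vectors $(0,1)$ and $(\nu_1(\bar x-E_0\bar x),0)$ with the complex numbers $1$ and $\mathbf i$, and write $H=\mathbf C\oplus Y$ orthogonally. Then

$$(\bar x,0)=\mathbf ia_0+\bar y,\qquad(E_0\bar x,0)=\mathbf ia_1+\bar y$$

with $\bar y\in Y$ and $a_0-a_1=s_1$. By (4.1), $a_0+a_1=1$. We use only two facts about $E$: it preserves the real part of the $\mathbf C$-component, and

$$E(\omega+\mathbf ia_0+\bar y)=\omega+\mathbf ia_1+\bar y,\quad\forall\omega\in\mathbf R.\tag{4.3}$$

**Step 2.** We reduce (b) to inequalities in the plane.

For real $s$ put

$$\zeta(s)=\exp\Big(-s\Big(\frac{\mathbf i}R+\frac1{2R^2}\Big)\Big).$$

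Let $Z(s)$ be multiplication by $\zeta(s)$ on $\mathbf C$ and the identity on $Y$. For $U\in\mathbf C$ and $y\in Y$,

$$q_\nu\big(U+y,Z(s)(U+y)\big)=|U|^2\big(1-|\zeta(s)|^2-\nu|1-\zeta(s)|^2\big).$$

The last factor, multiplied by $R^2$, tends to $s-\nu s^2$ as $R\to\infty$. We take $R$ so large that it is positive for each pair $(s_i,\nu_i)$ with $i\ne1,j$.

Below we shall choose $X_n,W_n\in\mathbf C$ with $\operatorname{Re}X_n>0$ and $W_n\ne0$. We then set

$$x_n=X_n+\bar y,\qquad u_n^1=Ex_n,\qquad u_n^m=W_n+\bar y,$$

and determine the remaining points by $u_n^i=Z(s_i)u_n^{i-1}$ for $i\ne1,j$. This relation is used forwards when $i<j$ and backwards when $i>j$. Then (a) holds, and so does (b) for $i\ne j$.

For $i=j$, let $b'=\sum_{1<i<j}s_i$. Thus $u_n^{j-1}=Z(b')u_n^1$ and $u_n^j=Z(b'-b)u_n^m$. Write $\widetilde W=\zeta(-b)W$ and define

$$\Psi(U,W)=|U|^2-|\widetilde W|^2+|\nu_j|\big(\operatorname{Im}(U-\widetilde W)\big)^2,$$
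$$\psi(\omega,W)=\omega^2-|\widetilde W|^2+\frac{(\operatorname{Im}\widetilde W)^2}{1+\tau}.$$

For $U,W\in\mathbf C$ and $y,y'\in Y$, discarding nonnegative terms gives

$$q_{\nu_j}\big(Z(b')(U+y),\,Z(b'-b)(W+y')\big)\ge|\zeta(b')|^2\Psi(U,W)+\|y\|^2-\|y'\|^2.\tag{4.4}$$

Since $|\nu_j|>1/\tau$ and $v^2+(v-w)^2/\tau\ge w^2/(1+\tau)$ for real $v,w$, we also have

$$\Psi(U,W)\ge\psi(\omega,W)\quad\text{whenever }\operatorname{Re}U\ge\omega\ge0.\tag{4.5}$$

This bound does not involve $\operatorname{Im}U$, which is why the unknown values of $E_0$ will not matter.

**Step 3.** We describe the last part of the orbit.

Put $e=\frac\sigma{2R}-\mathbf i$ and, for real $r$,

$$X(r)=rR+\mathbf ia_0,\qquad W(r)=X(r)-(r\sigma-s_1)\frac e{|e|^2}.$$

The function $W(r)$ is affine, with slope $W'=R-\sigma e/|e|^2$. For fixed $r$ and $R\to\infty$,

$$W(r)=rR-\frac{\sigma(r\sigma-s_1)}{2R}+\mathbf i(a_1+r\sigma)+O(R^{-2}),$$
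$$W'=R-\frac{\sigma^2}{2R}+\mathbf i\sigma+O(R^{-2}).$$

Multiplication by $\zeta(-b)$ rotates through the angle $b/R$ and multiplies squared moduli by $\exp(b/R^2)$. Using $2a_1+s_1=1$, we obtain

$$r^2R^2-|\widetilde{W(r)}|^2\to-a_1^2-\sigma r-br^2,\qquad\operatorname{Im}\widetilde{W(r)}\to a_1+\tau r,$$
$$R^2-|\widetilde{W'}|^2\to-b,\qquad\operatorname{Im}\widetilde{W'}\to\tau.$$

Consequently

$$\psi(R,W')\to\eta,\tag{4.6}$$
$$\psi(rR,W(r))\to\frac{(a_1+\tau r)^2}{1+\tau}-a_1^2-\sigma r-br^2,\tag{4.7}$$
$$\Psi(rR+\mathbf ia_1,W(r))\to(|\nu_j|\tau^2-b)r^2-\sigma r.\tag{4.8}$$

The limit in (4.7) is a quadratic in $r$ with leading coefficient $\eta>0$. For $r\ge1$, the limit in (4.8) is greater than $\sigma r(r-1)\ge0$.

For $0\le k\le K+1$ put

$$c_k=c(1-\theta)^{k-K},\qquad r_k=\frac{c_k+s_1}\sigma,$$

so that $r_0>\dots>r_K=1>r_{K+1}>0$. Fix the integer $K$ so large that the limit in (4.7) exceeds $\|\bar y\|^2$ at $r=r_0$. Then fix $R$ so large that the requirement of Step 2 holds, $W(r_k)\ne0$ for $k\le K$, and

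$$\psi(R,W')>0,\tag{4.9}$$
$$|\zeta(b')|^2\psi(r_0R,W(r_0))>\|\bar y\|^2,\tag{4.10}$$
$$\Psi(r_kR+\mathbf ia_1,W(r_k))>0\quad(0\le k\le K).\tag{4.11}$$

Since $2a_0=1+s_1$, we also have the exact identities

$$\langle X(r_k),e\rangle=\frac{c_k-1}2,\qquad\langle X(r_k)-X(r_{k+1}),e\rangle=\frac{\theta c_k}2.\tag{4.12}$$

**Step 4.** We define the orbit and prove (c) and (d).

For a large integer $n_0$, let $N=n_0+K$ and

$$X_n=W(r_0)+\Big(1-\frac\theta2\Big)^{n-n_0}\frac{c_0e}{|e|^2}\quad(0\le n\le n_0),$$
$$X_{n_0+k}=X(r_k)\quad(0\le k\le K+1).$$

The two formulas agree at $n_0$. The numbers $\omega_n=\operatorname{Re}X_n$ are positive and strictly decreasing. For $n\le N$ define

$$e_n=\frac{X_0-X_{n+1}}{|X_0-X_{n+1}|},\qquad W_n=X_n-\frac2\theta\langle X_n-X_{n+1},e_n\rangle e_n.$$

For $n<n_0$ we have exactly $e_n=e/|e|$ and $W_n=W(r_0)$. As $n_0\to\infty$, the point $X_0$ tends to infinity in the direction $e$, while the points $X(r_k)$ stay fixed. So $e_{n_0+k}\to e/|e|$, and (4.12) gives

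$$W_{n_0+k}\to W(r_k)\quad(0\le k\le K).\tag{4.13}$$

For large $n_0$ and all $n\le N$, we therefore have $W_n\ne0$ and

$$\langle X_n-X_{n+1},e_n\rangle>0,\qquad\langle X_n-X_{n+1},X_0-X_n\rangle\ge0.$$

Indeed, for $n<n_0$ the vectors in these inner products are nonnegative multiples of $e$, and for $n\ge n_0$ the inequalities follow from (4.12).

The point $z_n=x_n-2\langle x_n-x_{n+1},e_n\rangle e_n$ is the mirror image of $x_n$ in the hyperplane through $x_{n+1}$ with normal $e_n$. By the first inequality,

$$C_n=\{z:\langle z-x_{n+1},e_n\rangle\le0\},$$

and so $P_{C_n}x_0=x_{n+1}$. By the second, $x_{n+1}\in Q_n$. This proves (c).

The point $x_{N+1}$ does not depend on $n_0$, and by (4.12),

$$\langle x_{N+1},e\rangle=\frac{(1-\theta)c-1}2<0.$$

Hence $\|x_{N+1}-x_0\|^2-\|x_0\|^2=\|x_{N+1}\|^2-2\langle x_{N+1},x_0\rangle$ tends to $+\infty$ with $n_0$. This proves (d).

**Step 5.** We prove (b) for $i=j$, when $n_0$ is large.

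For $n<n_0$, the first inequality in (b) follows from (4.4), (4.5) and (4.10), because $\omega_n\ge r_0R$. For $n\ge n_0$, it follows from (4.3), (4.4) with $y=y'=\bar y$, (4.11) and (4.13).

Now let $n<n'\le N$. The difference $u_n^m-u_{n'}^m$ has no $Y$-component. By (4.4) and (4.5), it suffices to show that

$$\psi(\omega_n-\omega_{n'},W_n-W_{n'})>0.$$

There are three cases.

- If $n'<n_0$, then $W_n=W_{n'}$ and the inequality is clear.
- If $n'=n_0$, then $\omega_n-\omega_{n'}\ge\omega_{n_0-1}-\omega_{n_0}$, a positive number independent of $n_0$. On the other hand, $W_n-W_{n'}=W(r_0)-W_{n_0}\to0$.
- If $n'=n_0+k'$ with $k'\ge1$, put $k=\max\{n-n_0,0\}<k'$. Then $\omega_n-\omega_{n'}\ge(r_k-r_{k'})R$ and $W_n-W_{n'}\to(r_k-r_{k'})W'$. Now use (4.9) and the homogeneity of $\psi$.

Only the $K+1$ limits in (4.13) are involved, so one choice of $n_0$ serves all pairs. ∎

It remains to realize these points by admissible data. Split each inclusion stage into the forward step $I-\mu\Phi$, of index $2\alpha/\mu-1$, and the resolvent $J_{M,\mu}$, of index $1$. We call these mappings and the mappings of the fixed point stages the *elementary steps*. All their indices exceed $-1$. If $\mu\ne2\alpha$, the index of the forward step has the sign of $1-\mu/(2\alpha)$, and

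$$\frac1{2\alpha/\mu-1}+1=\frac1{1-\mu/(2\alpha)}.$$

Thus splitting preserves the hypotheses of Proposition 4.1.

**Lemma 4.1.** *Number the elementary steps $2,\dots,m$, let $\nu_i$ be their indices, and suppose that $\nu_j<0$. Let $C$ be a closed convex subset of a Hilbert space that contains $0$ and finitely many points $u_n^i$ satisfying (b). Suppose that $C$ also contains*

$$u_n^{i-1}+\beta^{-1}(u_n^i-u_n^{i-1})\tag{4.14}$$

*whenever step $i$ is a fixed point stage with parameter $\beta$. Then the stages have data on $C$, with $0$ as their only common solution, such that step $i$ sends $u_n^{i-1}$ to $u_n^i$ for all $n$.*

*Proof.* Fix $i$. By (b) and $\nu_i>-1$, the rules $T0=0$ and $Tu_n^{i-1}=u_n^i$ define a mapping of index $\nu_i$ on a finite set $X$.

For a fixed point stage, $S=I-\beta^{-1}(I-T)$ has index $-\kappa$ by (2.3), and $S(X)\subset C$. Lemma 2.3 extends it to a $\kappa$-strict pseudocontraction with values in $C$.

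For a forward step, put $\Phi=\mu^{-1}(I-T)$. Then $I-2\alpha\Phi$ has index $0$ by (2.3). Extending it by Lemma 2.3 gives an $\alpha$-inverse strongly monotone $\Phi$.

For a resolvent, extend $I-T$ to a firmly nonexpansive mapping $B$ with values in a polytope $D$. Then $I-B=J_{M_0,\mu}$ for some maximal monotone $M_0$. For each $v$, Brouwer's theorem gives a fixed point of $u\mapsto v+Bu$ in $v+D$. So $I-B$ is onto, which means that $M_0$ has full domain. Hence $M=M_0+N_C$ is maximal monotone with $D(M)=C$. Since $T(X)\subset C$, we have $J_{M,\mu}=T$ on $X$.

The origin solves every stage. Step $j$ is not a resolvent, and its inequalities are strict. By the last part of Lemma 2.3, we can make the corresponding $I-S$ or $\Phi$ strongly monotone. That stage then has no other solution. ∎

**Theorem 4.1.** *Let $E_0:H_0\to H_0$ be any mapping with $E_00=0$ that satisfies (4.1). Suppose that $\theta$, $\nu_1$ and the numbers of the stages violate (H). Then on $C=H=H_0\times\mathbf R$ there are data for the stages, with $0$ as their only common solution, and a starting point for which the method (1.2), (1.5), with $E$ in place of $E_\lambda$, fails.*

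*Proof.* A stage with $\nu\le0$ admits the mapping $T=-cI$ with $c=1$, and also with some $c>1$ if $\nu<0$. Indeed, take $M=0$ and $\Phi=(1+c)\mu^{-1}I$, or $S=I-(1+c)\beta^{-1}I$. Every stage admits $T=I$. We distinguish three cases.

*Case 1: two stages have nonpositive numbers.* Let both be $-I$, let the others be $I$, and take $x_0=(0,1)$. Then $z_n=x_n=x_0$ for all $n$.

*Case 2: one number is negative, the others are positive, and $\theta=1$.* Let that stage be $-cI$ with $c>1$, let the others be $I$, and take $x_0=(0,1)$. Then $x_1=\frac{1-c}2x_0$, so $\|x_1-x_0\|>\|x_0\|$.

*Case 3: one number is negative, the others are positive, and $\theta<1$.* Then (4.2) holds. Apply Proposition 4.1 to the indices of the elementary steps, and then Lemma 4.1 with $C=H$. By (a) and (c), the method generates $x_0,\dots,x_{N+1}$. By (d), it fails. ∎

**Theorem 4.2.** *For every parameter vector outside $\mathcal R$, there are data $C,f$ and data for the stages, in a space of dimension at most four, and a starting point in $C$, for which the method (1.2), (1.5) with these constant parameters fails.*

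*Proof.* If $\lambda L\ge1$, take $C=H=\mathbf R$ and $f(x)=x^2/(2\lambda)$, and let every stage be the identity. Then $E_\lambda=I$ and $F=\{0\}$, so the method fails from $x_0=1$.

Let $h=\lambda L<1$, so that (H) is violated with $\nu_1=\phi(h)$. In Cases 1 and 2 above, take $C=H=\mathbf R$, $f=0$, $x_0=1$ and the same stages as there.

In Case 3, take $H_0=\mathbf R^2$ with $E_0$ and $\bar x$ from (3.5). By (3.6), Proposition 4.1 applies to the elementary steps, which we number $2,\dots,m$. It gives points in $\mathbf R^3$. We lift them to $\mathbf R^4$ by

$$\tilde u_n^i=(u_n^i,(i-1)\delta),\qquad\tilde x_n=(x_n,(m-1)\delta).$$

The differences in (b) are unchanged, and the first inequality in (b) persists for small $\delta>0$. Fix such a $\delta$. Writing points of $\mathbf R^4$ as $(v_1,v_2,\omega,\xi)$, define

$$C=\{\xi\ge\varepsilon|v_2|\},\qquad f=\lambda^{-1}\big(f_0(v_1,v_2)+\Lambda\xi\big),\qquad\varepsilon,\Lambda>0.$$

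Then $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $0\in\Omega$.

The points $\tilde u_n^1$ have $v_2=\xi=0$, so they lie in $C$. All the other lifted points have $\xi>0$, and so do the points (4.14) formed from the lifted points. We fix $\varepsilon$ so small that all of them belong to $C$.

By (2.1),

$$P_C(v_1,v_2,\omega,\xi)=(v_1,0,\omega,0)\quad\text{whenever }\varepsilon\xi\le-|v_2|.$$

For large $\Lambda$, this formula applies to both projections in $E_\lambda\tilde x_n$, for every $n\le N$. Comparing with (3.5), we get $E_\lambda\tilde x_n=\tilde u_n^1$. Lemma 4.1 now provides data with $F=\{0\}$ for which the trial point computed from $\tilde x_n$ is $(z_n,(m-1)\delta)$.

By (c), the projection of $\tilde x_0$ onto the intersection of the two half-spaces in (1.2) is $\tilde x_{n+1}$. This point lies in $C$, so it equals $P_{C_n\cap Q_n}\tilde x_0$. Finally, (d) gives $\|\tilde x_{N+1}-\tilde x_0\|>\|\tilde x_0\|$, provided that $\delta$ was chosen small enough. Hence the method fails. ∎

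Theorems 3.1 and 4.2 together give our main result.

**Corollary 4.1.** *For a compact set $\mathcal K$ of parameter vectors, the following are equivalent.*

(i) *For every real Hilbert space, all data with $F\ne\emptyset$, every $x_0\in C$ and every parameter sequence in $\mathcal K$, the method (1.2), (1.5) is well defined and converges strongly to $P_Fx_0$.*

(ii) *In dimension at most four, for all data with $F\neq\emptyset$, every $x_0\in C$ and every constant parameter sequence in $\mathcal K$, the method is well defined and has a cluster point in $F$.*

(iii) *$\mathcal K\subset\mathcal R$.*

**Remark 4.1.** Keeping the earlier cuts does not remove these counterexamples. In Step 4 of Proposition 4.1, the numbers $\langle X_n,e\rangle$ decrease strictly. So for large $n_0$ we have $x_{n+1}\in C_k$ for all $k\le n$. The shrinking projection method [15], which projects $x_0$ onto $C_0\cap\dots\cap C_n$, therefore generates the same points $x_0,\dots,x_{N+1}$. Its distance from $x_0$ is also nondecreasing, and it fails too.

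## 5. APPLICATIONS

We return to scheme (1.3), now allowing $\alpha_n\ge0$ and $\hat\alpha_n>0$ with $\alpha_n+\hat\alpha_n\le1$. Its numbers are

$$\nu_1=\phi(\lambda_nL),\qquad\nu_2=1-\frac{\mu_n}{2\alpha},\qquad\nu_3=\frac{\alpha_n-\kappa(\alpha_n+\hat\alpha_n)}{\hat\alpha_n}.$$

The hypotheses of Theorem 1.1 describe compact sets on which $\nu_2\ge0$ and $\nu_3>0$, so that theorem is contained in Theorem 3.1. Call a constant choice of parameters *universal* if the method converges strongly to $P_Fx_0$ for all data with $F\ne\emptyset$ and all starting points.

**Theorem 5.1.** *Fix $L>0$, $\alpha>0$ and $\kappa\in[0,1)$.*

(i) *Scheme (1.3) has a universal choice with $\mu_n\equiv\mu>0$ if and only if $\mu<3\alpha$.*

(ii) *Scheme (1.3) has a universal choice with $\alpha_n\equiv0$ if and only if $\kappa<1/3$.*

(iii) *Let $\kappa>0$. For the Nadezhkina-Takahashi iteration $z_n=(1-\theta)x_n+\theta SE_\lambda x_n$ with a $\kappa$-strict pseudocontraction $S$, the choice $(\lambda,\theta)$ is universal if and only if $\lambda L<1$, $\theta<1$ and*
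$$\frac1\kappa\ge\frac1{1-\theta}+\frac1{\phi(\lambda L)}.$$
*Such a choice exists if and only if $\kappa<1/2$.*

*Proof.* By Corollary 4.1, the universal choices are the elements of $\mathcal R$. Both $1/(1-\theta)$ and $1/\phi(\lambda L)$ exceed $1$, and they tend to $1$ as $\theta$ and $\lambda$ tend to $0$.

(i) If $\mu\le2\alpha$, take $\lambda L<1$ and $\beta<1-\kappa$. If $\mu>2\alpha$, condition (H) means that $\theta<1$, $\nu_3>0$ and

$$\frac1{|\nu_2|}\ge\frac1{1-\theta}+\frac1{\nu_1}+\frac1{\nu_3}.$$

Since $\nu_3\to\infty$ as $\beta\to0$, the right side has infimum $2$, which is not attained. So a choice exists exactly when $|\nu_2|<1/2$, that is, when $\mu<3\alpha$.

(ii) Here $\nu_3=-\kappa$. If $\kappa=0$, take $\lambda L<1$ and $\mu<2\alpha$. If $\kappa>0$, condition (H) means that $\theta<1$, $\nu_2>0$ and

$$\frac1\kappa\ge\frac1{1-\theta}+\frac1{\nu_1}+\frac1{\nu_2}.$$

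The right side has infimum $3$, which is not attained.

(iii) This is (H) for a single fixed point stage with $\beta=1$. ∎

For example, let $\kappa=0$, $\lambda_nL=1/2$ and $\alpha_n=\hat\alpha_n=1/4$. Since $\phi(1/2)=0.9748\ldots$, the value $\mu_n=2.49\alpha$ is universal and the value $\mu_n=2.5\alpha$ is not.

The unconstrained case, treated in [5, Theorem 4.3], has a strictly larger range.

**Theorem 5.2.** *If only problems with $C=H$ are admitted, then Corollary 4.1 holds with $\nu_1=1+2/(\lambda L)$ in the definition of $\mathcal R$, and with dimension at most two in (ii). The thresholds $3\alpha$ and $1/3$ of Theorem 5.1 become $4\alpha$ and $1/2$.*

*Proof.* In the notation of Proposition 3.1, we now have $Ap=0$, $x-t=Ay=r-c$ and $t-y=c$. Hence

$$\Delta=\langle Ay,y-p\rangle+\langle r-c,c\rangle\ge\frac1h\|x-t\|^2+\Big(\frac1h-1\Big)\|c\|^2.$$

So (1.4) holds with $\nu_1=1+2/h$ when $h<1$, and the proof of Theorem 3.1 applies.

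Conversely, let $f_0$ be a function on $\mathbf R$ with $f_0'(v)=L\min\{v,1\}$, and let $E_0$ be its extragradient step. Then $E_00=0$ and $E_0(1+h)=1$, so (4.1) holds with $\nu_1=1+2/h$. The mapping $E$ is the extragradient step of $f(v,\omega)=f_0(v)$, and Theorem 4.1 applies. The example for $\lambda L\ge1$ in Theorem 4.2 already has $C=H$.

The thresholds follow as in Theorem 5.1, because $1/\nu_1$ now has infimum $0$. ∎

Our last theorem applies to each individual first step, whatever method it comes from.

**Theorem 5.3.** *Let $E_0:H_0\to H_0$ have a fixed point, let $I-E_0$ be demiclosed at $0$, and suppose that*

$$\nu_1=\inf\left\{\frac{\|v-p\|^2-\|E_0v-p\|^2}{\|v-E_0v\|^2}:\ p\in F(E_0),\ v\notin F(E_0)\right\}\in(0,\infty).$$

*On $C=H=H_0\times\mathbf R$, consider (1.2) and (1.5) with constant parameters, with $E(v,\omega)=(E_0v,\omega)$ in place of $E_\lambda$, and with $F(E)$ in place of $\Omega$. The method converges strongly to $P_Fx_0$ for all data of the stages with $F\ne\emptyset$ and all $x_0$ if and only if (H) holds.*

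*Proof.* The mapping $E$ satisfies (1.4) with this $\nu_1$. In particular it is quasi-nonexpansive, so $F(E)$ is closed and convex. If (H) holds, the proof of Theorem 3.1 applies with the points $y_n$ omitted, since demiclosedness places the weak cluster points in $F(E)$.

If (H) is violated, it remains violated when $\nu_1$ is increased slightly. Choose $v$ and $p$ whose quotient is close enough to $\nu_1$, translate $p$ to the origin, and apply Theorem 4.1. ∎

## REFERENCES

1. S. Bartz, M. N. Dao and H. M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, *J. Global Optim.*, **82** (2022), 351-373.

2. H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), 248-264.

3. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

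4. A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337, 2023.

5. L. C. Ceng and C. Y. Chou, On the relaxed hybrid-extragradient method for solving constrained convex minimization problems in Hilbert spaces, *Taiwanese J. Math.*, **17(3)** (2013), 911-936.

6. P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199-2226.

7. P. Giselsson and W. M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165, 2019.

8. E. Gorbunov, N. Loizou and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, arXiv:2110.04261, 2021.

9. X. Huang, E. K. Ryu and W. Yin, Tight coefficients of averaged operators via scaled relative graph, *J. Math. Anal. Appl.*, **490** (2020), 124211.

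10. G. M. Korpelevich, An extragradient method for finding saddle points and for other problems, *Ekon. Mat. Metody*, **12** (1976), 747-756.

11. G. J. Minty, On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions, *Bull. Amer. Math. Soc.*, **76** (1970), 334-339.

12. N. Nadezhkina and W. Takahashi, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, *SIAM J. Optim.*, **16** (2006), 1230-1241.

13. K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.*, **279** (2003), 372-379.

14. P. Pérez-Aros and E. Vilches, An enhanced Baillon-Haddad theorem for convex functions defined on convex sets, *Appl. Math. Optim.*, **83** (2021), 2241-2252.

15. W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, **341** (2008), 276-286.

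16. H. K. Xu, Averaged mappings and the gradient-projection algorithm, *J. Optim. Theory Appl.*, **150** (2011), 360-378.
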